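\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\bu}{{\mathbf{u}}}
\newcommand{\bx}{{\mathbf{x}}}
\newcommand{\by}{{\mathbf{y}}}
\newcommand{\bU}{{\mathbf{U}}}
\newcommand{\bX}{{\mathbf{X}}}
\newcommand{\bY}{{\mathbf{Y}}}
\newcommand{\RS}{\hat{R}_{0,S}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{Example}{Example}

\begin{document}

\title{Cutoff rate improvement for binary-input channels
by a difference of squares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ar{\i}kan showed that the cutoff rate of a nontrivial binary erasure or
binary symmetric channel increases when two copies are combined by a
modulo-2 sum and split by successive cancellation. This is now known for
every binary-input channel that is neither perfect nor useless. We give a
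short proof of the general binary-input statement, with the sharp lower
bound on the gain, directly from the definition of the cutoff rate. Its
only estimate is $\sqrt{s^2+t^2}\le s+t$ for $s,t\ge0$; the rest is the
factorization of a difference of squares. For completeness we also prove
two known limits. Kronecker powers of the same map approach the symmetric
capacity of a binary-input channel, and unrestricted label maps and input
distributions approach the capacity of any finite-alphabet channel.
\end{abstract}

\section{Introduction}
A discrete memoryless channel (DMC) $V:{\cal X}\to{\cal Y}$ has cutoff rate
\begin{align*}
R_0(V)=\max_Q\,\Big\{-\log\sum_y\Big[\sum_x Q(x)\sqrt{V(y|x)}\Big]^2\Big\},
\end{align*}
where $Q$ ranges over input distributions \cite{Gallager}. Alphabets are
finite and logarithms are binary in this paper, and $C(V)$ denotes
capacity. When ${\cal X}=\{0,1\}$, the {\sl Bhattacharyya parameter} of
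$V$ is
\begin{align*}
\gamma=\sum_y\sqrt{V(y|0)V(y|1)}\in[0,1].
\end{align*}
The sum over $y$ in $R_0(V)$ then equals $1-2Q(0)Q(1)(1-\gamma)$. Hence
the uniform distribution is optimal, whether or not $V$ is symmetric, and
\begin{align}\label{eq:R0}
R_0(V)=1-\log(1+\gamma).
\end{align}
The channel is {\sl perfect} if $\gamma=0$ and {\sl useless} if
$\gamma=1$. In these two cases $R_0(V)=C(V)$.

\subsection{Ar{\i}kan's examples}
Massey \cite{Massey} observed that splitting a nonbinary erasure channel
into binary ones raises the total cutoff rate. Ar{\i}kan \cite{Arikan05}
obtained such a gain on binary channels by first combining two copies
through the map
\begin{align}\label{eq:map}
(x_1,x_2)=(u_1\oplus u_2,\,u_2).
\end{align}
His paper has no numbered theorem. Its stated main result is the
improvement for the binary erasure channel (BEC) and the binary symmetric
channel (BSC). For each of them he identifies the two subchannels, computes
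their cutoff rates, and plots the gain.

The gain for an arbitrary binary-input channel with $0<\gamma<1$ follows
from his later work \cite[Prop.~5]{Arikan09}. It shows that the two
subchannels have Bhattacharyya parameters
\begin{align}\label{eq:known}
\gamma^-\le 2\gamma-\gamma^2,\qquad \gamma^+=\gamma^2 .
\end{align}
The work lies in the inequality. It is proved in \cite{Arikan09} by an
auxiliary polynomial identity. Alternatively, as in the analysis of
iterative decoding \cite[Ch.~4]{RU}, one can condition on the outputs to
reduce it to an inequality for two BSCs. Alsan and Telatar \cite{AT12}
extended the non-strict form of the gain to Gallager's function
$E_0(\rho)$ with uniform inputs, for all $\rho\ge0$, by a longer argument
using monotonicity and correlation inequalities.

\subsection{Outline}
Our contribution is a proof that needs neither the identity nor the
reduction. The cutoff rate of the first subchannel involves a {\sl sum} of
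two square roots. We estimate their {\sl difference} instead, and an
obvious bound then gives the sharp result.

Section~\ref{sec:main} contains the whole proof.
Section~\ref{sec:examples} reads off the exact BEC and BSC formulas of
\cite{Arikan05}. Section~\ref{sec:long} is a supplement on longer label
maps. It includes the assertion about general DMCs in the abstract of
\cite{Arikan05}. Section~\ref{sec:remarks} compares the proof with the
earlier ones.

\section{Combining and splitting two channels}\label{sec:main}
We use the multi-level framework of \cite{Arikan05,Imai}. A {\sl scheme}
of length $n$ consists of independent inputs $U_i\sim Q_i$ on ${\cal X}$,
$1\le i\le n$, and a bijective label map $f:{\cal X}^n\to{\cal X}^n$. The
word $f(\bU)$ is sent over $n$ independent copies of $V$, and $\bY$ is
received. The $i$th subchannel has input $U_i$ and output
$T_i=(\bY,U_1,\ldots,U_{i-1})$. Its cutoff rate under $Q_i$ is
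\begin{align*}
R_i=-\log\sum_t\Big[\sum_u Q_i(u)\sqrt{P(T_i=t|U_i=u)}\Big]^2 .
\end{align*}
Since the inputs are independent, this is the quantity
$R_0(U_i,\bY|U_1\cdots U_{i-1})$ of \cite{Arikan05}. The normalized sum
cutoff rate is $\RS=\frac1n\sum_iR_i$. If $U_i$ is uniform on ${\cal X}$,
then $R_i=\log|{\cal X}|-\log G_i$, where
\begin{align}\label{eq:G}
G_i=\sum_t\Big[\sum_u\sqrt{P(U_i=u,T_i=t)}\Big]^2 .
\end{align}

\begin{Theorem}\label{thm:main}
Let $V$ be a binary-input DMC with Bhattacharyya parameter $\gamma$, and
put $\delta=\gamma(1-\gamma)$. The map \eqref{eq:map} with uniform inputs
achieves
\begin{align}\label{eq:main}
\RS\ge 1-\tfrac12\log\big[(1+\gamma)^2-\delta^2\big].
\end{align}
In particular, $\RS>R_0(V)$ whenever $0<\gamma<1$.
\end{Theorem}

\begin{IEEEproof}
Discard output letters that never occur. For an output pair $(y_1,y_2)$,
let $a,b,c,d$ be the square roots of
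\begin{align*}
\tfrac12V(y_1|0),\quad\tfrac12V(y_1|1),\quad
\tfrac12V(y_2|0),\quad\tfrac12V(y_2|1).
\end{align*}
Thus $\sum_{y_1}(a^2+b^2)=1$ and $\sum_{y_1}2ab=\gamma$, and likewise for
$c,d$. The numbers $\sqrt{P(u_1,u_2,y_1,y_2)}$ form the array
\begin{align*}
\begin{bmatrix} ac & bd\\ bc & ad\end{bmatrix},
\end{align*}
with rows indexed by $u_1$. Let $p$ and $r$ be the Euclidean lengths of
its rows. Then
\begin{align}
p^2-r^2&=(a^2-b^2)(c^2-d^2),\label{eq:diff}\\
0<p+r&\le(a+b)(c+d),\label{eq:sum}
\end{align}
the latter because the length of a row is at most the sum of its entries.
Dividing \eqref{eq:diff} by \eqref{eq:sum} gives
\begin{align}\label{eq:key}
|p-r|\ge|a-b|\,|c-d|.
\end{align}
Now sum over $(y_1,y_2)$. Since $\sum(p^2+r^2)=1$, the definition
\eqref{eq:G} yields
\begin{align*}
G_1&=\sum(p+r)^2=2-\sum(p-r)^2\le 2-(1-\gamma)^2,\\
G_2&=\sum\big[(ac+bd)^2+(bc+ad)^2\big]\\
   &=1+4\sum abcd=1+\gamma^2 .
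\end{align*}
That is, $G_1\le1+\gamma+\delta$ and $G_2=1+\gamma-\delta$. So
$G_1G_2\le(1+\gamma)^2-\delta^2$, which is \eqref{eq:main}. The last
assertion follows from \eqref{eq:R0}.
\end{IEEEproof}

\section{The BEC and the BSC}\label{sec:examples}
Theorem~\ref{thm:main} already gives the strict gain for both channels.
The same array gives the exact rates.

Note first that \eqref{eq:sum} is tight exactly when $abcd=0$. So
\eqref{eq:key} is tight exactly when $abcd\,(a-b)(c-d)=0$. It follows that
\eqref{eq:main} is an equality if and only if every output $y$ satisfies
\begin{align}\label{eq:erasure}
V(y|0)V(y|1)=0\quad\text{or}\quad V(y|0)=V(y|1).
\end{align}
(For necessity, take $y_1=y_2=y$.)

\begin{Example}[BEC]
For erasure probability $\epsilon$ we have $\gamma=\epsilon$, and
\eqref{eq:erasure} holds. Therefore
\begin{align*}
R_1=1-\log(1+2\epsilon-\epsilon^2),\quad R_2=1-\log(1+\epsilon^2),
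\end{align*}
and the gain is strict for $0<\epsilon<1$. This example also shows that
\eqref{eq:main} is attained for every $\gamma$.
\end{Example}

\begin{Example}[BSC]
For crossover probability $\epsilon$ we have
$\gamma=2\sqrt{\epsilon(1-\epsilon)}$, so the gain is strict for
$0<\epsilon<1/2$. Put $\epsilon_2=2\epsilon(1-\epsilon)$. At each of the
four output pairs, $p^2$ and $r^2$ equal $(1-\epsilon_2)/4$ and
$\epsilon_2/4$ in some order. Therefore
\begin{align*}
R_1&=1-\log\big(1+2\sqrt{\epsilon_2(1-\epsilon_2)}\,\big),\\
R_2&=1-\log\big(1+4\epsilon(1-\epsilon)\big).
\end{align*}
At $\epsilon=0.1$ this gives $\RS\approx.3670$, against
$R_0\approx.3219$.
\end{Example}

\section{Longer label maps}\label{sec:long}
The two results of this section are known, and nothing above depends on
them. Both use the standard bound $R_i\le I(U_i;T_i)$. To check it, apply
the Cauchy--Schwarz inequality and then Jensen's inequality:
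\begin{align*}
2^{-R_i/2}&\ge\sum_t\sqrt{P(t)}\,\sum_uQ_i(u)\sqrt{P(t|u)}\\
&=\mathbb{E}\sqrt{P(T_i)/P(T_i|U_i)}\ \ge\ 2^{-I(U_i;T_i)/2}.
\end{align*}
By the chain rule, every scheme therefore satisfies
\begin{align}\label{eq:upper}
\RS\le\frac1n\sum_iI(U_i;T_i)=\frac1nI(\bU;\bY)\le C(V).
\end{align}
In particular, no scheme gains in the cases $\gamma\in\{0,1\}$ excluded
by Theorem~\ref{thm:main}.

\subsection{Kronecker powers}
Let $A=\bigl[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\bigr]$, and let
$\RS^{(k)}$ be the normalized sum cutoff rate of the map
$\bx=\bu A^{\otimes k}$ over $\mathrm{GF}(2)$ with uniform inputs. These
numbers were tabulated in \cite{Arikan05} for one BSC and $k\le4$. Their
limit follows from the polarization theorem of \cite{Arikan09}; here we
obtain it from \eqref{eq:main}. Write $I(W)$ for the mutual information of
a binary-input channel $W$ under uniform input.

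\begin{Corollary}\label{cor:kron}
For a binary-input DMC $V$ with $0<\gamma<1$, the sequence $\RS^{(k)}$ is
strictly increasing and tends to $I(V)$.
\end{Corollary}

\begin{IEEEproof}
The odd and even coordinates of $\bu A^{\otimes(k+1)}$ form the words
$\bu'A^{\otimes k}$ and $\bu''A^{\otimes k}$, where
$(u'_i,u''_i)=(u_{2i-1}\oplus u_{2i},u_{2i})$. These are two independent
copies of the scheme of order $k$, and $T_{2i-1}$ is a one-to-one function
of $(T'_i,T''_i)$. So subchannels $2i-1$ and $2i$ of order $k+1$ arise by
applying \eqref{eq:map} to subchannel $i$ of order $k$. By
Theorem~\ref{thm:main}, none of these steps loses cutoff rate. The last
subchannel has parameter $\gamma^{2^k}\in(0,1)$, by the formula for $G_2$,
so its step gains strictly.

For the limit, take any binary-input $W$, define $\gamma,\delta,a,b$ for
it as before, and put $g=I(W)-R_0(W)\ge0$. From $I(W)\le1$ we get
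$g\le\log(1+\gamma)\le\frac32\gamma$. From $\ln x\le x-1$ and
$(a+b)^2\le2(a^2+b^2)$ we get
\begin{align*}
g\le I(W)\le(\log e)\sum_{y_1}\frac{(a^2-b^2)^2}{a^2+b^2}\le3(1-\gamma).
\end{align*}
Hence $(1+\gamma)g=(1-\gamma)g+2\gamma g\le\frac{15}2\delta$. By
\eqref{eq:main}, one step applied to $W$ gains at least
\begin{align*}
-\frac12\log\Big[1-\frac{\delta^2}{(1+\gamma)^2}\Big]
\ge\frac{\log e}2\Big(\frac{2g}{15}\Big)^2\ge\frac{g^2}{80}.
\end{align*}
By the chain rule, the mean of $g$ over the subchannels of order $k$ is
$g_k=I(V)-\RS^{(k)}$. The mean of $g^2$ is at least $g_k^2$. So
$0\le g_{k+1}\le g_k-g_k^2/80$, which forces $g_k\to0$.
\end{IEEEproof}

\subsection{Label maps for arbitrary input alphabets}
For general DMCs, \cite{Arikan05} refers to a method of Pinsker
\cite{Pinsker}, described also in \cite{Origin}. The precise statement
follows. We prove it by Pinsker's method, building the inner code by
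Feinstein's greedy selection \cite{Feinstein}, and claim no novelty or
simplification for this argument.

\begin{Proposition}\label{prop:general}
For every DMC $V$, the supremum of $\RS$ over all schemes of all lengths
is $C(V)$. Hence some scheme improves on $R_0(V)$ if and only if
$R_0(V)<C(V)$.
\end{Proposition}

\begin{IEEEproof}
The upper bound is \eqref{eq:upper}. Constant inputs give $\RS=0$, so we
may assume $C(V)>0$. Fix $0<R<C(V)$ and $0<\eta<1$, and write
${\cal X}=\{0,\ldots,q-1\}$. Let $\bX$ have $n$ independent letters drawn
from a capacity-achieving distribution, and let $\mu$ be the law of the
resulting output $\bY$. The sets
\begin{align*}
E_\bx=\{\by:V^{\otimes n}(\by|\bx)>2^{nR}\mu(\by)\}
\end{align*}
satisfy $\mu(E_\bx)\le2^{-nR}$. By the law of large numbers,
$P(\bY\in E_\bX)\ge1-\eta/2$ for large $n$.

Select words $\bx_1,\bx_2,\ldots$, for as long as possible, such that
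$D_m=E_{\bx_m}\setminus\bigcup_{j<m}D_j$ satisfies
$V^{\otimes n}(D_m|\bx_m)\ge1-\eta$. No word can be selected twice, so the
process stops, say after $M$ words. With $D=\bigcup_mD_m$, every $\bx$ then
has $V^{\otimes n}(E_\bx\setminus D|\bx)<1-\eta$. Averaging over $\bX$
gives
\begin{align*}
1-\eta/2\le1-\eta+\mu(D)\le1-\eta+M2^{-nR},
\end{align*}
so $M\ge\eta2^{nR-1}$.

Let $k=\lfloor\log_qM\rfloor\le n$. Map the labels
$(u_1,\ldots,u_k,0,\ldots,0)$ to distinct selected words, and extend this
map to a bijection $f$. Take $U_1,\ldots,U_k$ uniform and the remaining
inputs equal to $0$, so that $R_i=0$ for $i>k$. For $i\le k$, the disjoint
sets $D_m$ give an estimate $\hat u(T_i)$ of $U_i$ with error probability
at most $\eta$. Write the inner sum in \eqref{eq:G} as $\alpha_t+\beta_t$,
where $\alpha_t$ is the term $u=\hat u(t)$. Then $\sum_t\alpha_t^2\le1$,
and $\sum_t\beta_t^2\le q\eta$ by Cauchy--Schwarz. The triangle inequality
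gives $G_i\le(1+\sqrt{q\eta})^2$. Hence
\begin{align*}
\RS\ge R+\frac1n\log\frac{\eta}{2q}-2\log(1+\sqrt{q\eta}).
\end{align*}
Let $n\to\infty$, and then $\eta\to0$ and $R\to C(V)$.
\end{IEEEproof}

\section{Concluding remarks}\label{sec:remarks}
The closest earlier work is \cite[Prop.~5]{Arikan09}. Our bounds on $G_1$
and $G_2$ are equivalent to \eqref{eq:known}, and the equality condition
\eqref{eq:erasure} is found there too. The computation of $G_2$ is the
standard one. What changes is the proof of the inequality.

In our notation, the proof in \cite{Arikan09} bounds the product $pr$.
Replacing row lengths by row sums in that product gives only
$\gamma^-\le2\gamma$. This does not prove a gain, because
\begin{align*}
(1+2\gamma)(1+\gamma^2)=(1+\gamma)^2+2\gamma^3 .
\end{align*}
The missing term is recovered there from the identity of degree eight
\begin{multline*}
p^2r^2+2abcd\,(a-b)^2(c-d)^2\\
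=\big[(ac+bd)(bc+ad)-2abcd\big]^2 .
\end{multline*}
The proof by reduction to BSCs first writes $\gamma$ and $\gamma^-$ as
averages over posterior distributions. It then computes the parameter of
the modulo-2 sum for two BSCs with parameters $z_1,z_2$, and shows that
\begin{align*}
\sqrt{z_1^2+z_2^2-z_1^2z_2^2}\le z_1+z_2-z_1z_2 ,
\end{align*}
either by convexity or by a normalized form of the same identity.

In the proof of Theorem~\ref{thm:main}, these steps are replaced by the
division of \eqref{eq:diff} by \eqref{eq:sum}. Bounding row lengths by row
sums is too weak for $pr$, but gives the sharp result when used in the
denominator of $(p^2-r^2)/(p+r)$. The ingredients are familiar. Equation
\eqref{eq:diff} is the product rule for the bias of a parity \cite{LDPC},
and $1-\gamma$ is a squared Hellinger distance, a viewpoint used for other
polar coding inequalities in \cite{JA}. We do not know of an earlier proof
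that combines them in this way.

The proof of Corollary~\ref{cor:kron} follows the idea of Alsan and
Telatar \cite{AT16} of replacing martingale convergence by a bounded
monotone average. Here that average is the normalized sum cutoff rate
itself. We have not treated $E_0(\rho)$ for $\rho\ne1$, and we have not
repeated the numerical evaluations of longer maps in \cite{Arikan05}.

\end{document}
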